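\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\pe}{\pi^{\mathrm{E}}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\key}{\mathrm{key}}
\newcommand{\Tail}{\mathrm{Tail}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\col}{\mathrm{colspan}}

\title{\LARGE \bf
Minimally Switching Rewards in Max Entropy Reinforcement Learning:
Near-Linear Time and a Complexity Dichotomy for Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
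\maketitle

\begin{abstract}
In this paper, we study the complexity of finding a reward that explains a
max entropy policy and changes as rarely as possible. Shehab, Tercan and Ozay
proved that this takes polynomial time when the reward is unrestricted. We
strengthen their theorem in two ways. We first show that, with $n$ states, $m$
actions and horizon $T$, a randomized algorithm finds optimal switch times in
$O(Tmn\log n)$ operations, after preprocessing the transition kernel alone.
The logarithm disappears for almost every kernel, and $\Omega(Tmn)$ operations
are necessary. Then, we let the reward be restricted to the span of given
features. The complexity is governed by an observability index $\kappa$ and a
shaping memory $\mu$, where unrestricted rewards have $\mu=1$. We give an exact
polynomial-time algorithm whenever $(\mu-1)(\kappa-1)\le 1$, which covers all
feature sets for almost every kernel. Under every other pair of bounds on $\mu$
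and $\kappa$, the problem is NP-hard for one fixed model with two actions, six
features and at most ten states. Finally, every model and feature set admits an
approximation scheme that is linear in the horizon.
\end{abstract}

\section{INTRODUCTION}
Inverse Reinforcement Learning (IRL) asks for a reward that accounts for an
observed behavior \cite{ng2000}. The answer is never unique, since shaping
terms can be added without affecting the optimal policy \cite{ng1999,cao2021}.
If the reward may vary in time, a new shaping term is available at every step,
and a prior is needed to choose among the candidates.

Shehab, Tercan and Ozay \cite{sto2025} choose the reward with the fewest
switches. Their Theorem~1 states that a greedy algorithm finds it in polynomial
time, although sparsification under linear constraints is NP-hard in general
\cite{amaldi1998}. A greedy segmentation of this kind was used earlier for
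switched affine systems \cite{ozay2012}. For a solution with $k$ switches, the
algorithm of \cite{sto2025} solves $O(k\log T)$ linear systems with up to $Tmn$
equations and $(T+m)n$ unknowns. With dense elimination this costs
$O(kT(T+m)^2mn^3\log T)$ operations. A banded solver makes each solve linear in
$T$, but leaves the factor $k\log T$. The theorem concerns unrestricted
rewards, and known features are mentioned in \cite{sto2025} only in a remark,
as a way to simplify the search.

We know of no later improvement of this theorem. Other work on time-varying
rewards fits probabilistic models of their evolution
\cite{ashwood2022,sheng2026}. Work on linear reward classes has addressed
identifiability and statistical rates
\cite{shehab2024,schlaginhaufen2026}. In control, the closest question is the
recovery of sparse inputs of a linear system, surveyed in \cite{ballotta2026}.
In particular, \cite{poe2024} uses finite unions of subspaces to decide when
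inputs that are sparse at every step are determined by the output. Our
objective is instead the number of steps at which the input is nonzero.

In this work, we determine how fast the problem of \cite{sto2025} can be solved
and how far its tractability extends. Our contributions are (1) an algorithm
for unrestricted rewards whose cost, after preprocessing, is within a factor
$O(\log n)$ of a lower bound, (2) an exact algorithm for arbitrary features,
together with a sharp boundary between polynomial time and NP-hardness, and
(3) an approximation scheme for the hard cases. In particular, known features
can make the problem harder.

Several of our tools are classical. The parameters $\mu$ and $\kappa$ adapt the
controller and observer memories of behavioral systems and coding theory, where
the concatenation argument of Lemma~\ref{lem:cut} also originates
\cite{willems1991,forney1993}. Our fast test combines parity relations
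\cite{chow1984} with Freivalds' random verification \cite{freivalds1977}, and
its lower bound is a block sensitivity argument \cite{nisan1991}. Our dynamic
program merges survivors as the Viterbi algorithm does \cite{viterbi1967}.

\section{PRELIMINARIES}
\subsection{Notation}
Intervals such as $[i,j)$ consist of integers. We write $\mathbf{I}_n$ for the
identity matrix, $\mathbf{1}_m$ for the all-ones vector and $\otimes$ for the
Kronecker product. Running times count exact arithmetic operations, comparisons
and draws of random integers, with the log-policy given as input. Bit
complexity is discussed at the end of Section~\ref{sec:features}.

\subsection{Markov Decision Processes}
An \emph{MDP model} consists of $n$ states, $m\ge2$ actions, stochastic
matrices $P_1,\dots,P_m\in\Real^{n\times n}$ and a discount factor
$\gamma\in[0,1]$. We set $\E=\mathbf{1}_m\otimes\mathbf{I}_n$ and
$\Pp=[P_1^\top\cdots P_m^\top]^\top$. The number $z$ of nonzero entries of
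$\Pp$ satisfies $mn\le z\le mn^2$. A reward over the horizon $T$ is a sequence
$r=(r_t)_{t=0}^{T-1}$ in $\Real^{mn}$. It \emph{induces} the max entropy policy
$\pi_t(a|s)=e^{Q_t(s,a)-V_t(s)}$, where $V_T=0$ and
\begin{equation}\label{eq:bellman}
Q_t=r_t+\gamma\Pp V_{t+1},\qquad V_t(s)=\log\sum_a e^{Q_t(s,a)}.
\end{equation}

\subsection{Inverse Reinforcement Learning}
We are given a model and an expert policy $\pe$ with positive entries. The
rewards that explain it are described by the following known result.

\begin{lemma}[\cite{cao2021}]\label{lem:cao}
A reward $r$ induces $\pe$ if and only if there are
$\nu_0,\dots,\nu_T\in\Real^n$ with $\nu_T=0$ and
\begin{equation}\label{eq:cao}
r_t=\log\pe_t+\E\nu_t-\gamma\Pp\nu_{t+1},\qquad 0\le t<T.
\end{equation}
\end{lemma}

\section{PROBLEM STATEMENTS}
A \emph{switch} of $r$ is a time $t\le T-2$ with $r_t\ne r_{t+1}$. The first
problem is the one solved in \cite[Theorem 1]{sto2025}.

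\begin{problem}\label{prob:free}
Among all rewards that induce $\pe$, find one with the fewest switches.
\end{problem}

It is often known in advance that $r_t=U\alpha_t$ for a given feature matrix
$U$, which we take to have independent columns. Let $\cU=\col(U)$.

\begin{problem}\label{prob:feat}
Among all rewards that induce $\pe$ and satisfy $r_t\in\cU$ for every $t$, find
one with the fewest switches, or report that there is none.
\end{problem}

Problem~\ref{prob:free} is the case $\cU=\Real^{mn}$. In both problems, $k$
denotes the optimal number of switches.

\section{METHODOLOGY}
Both problems become simpler once we take differences and reverse time. For a
sequence $v=(v_t)_{t=0}^{T-1}$, put $v_T=0$ and
$(\nabla v)_j=v_{T-1-j}-v_{T-j}$ for $0\le j<T$. The map $\nabla$ is a linear
bijection. With $e=\nabla r$, $d=\nabla\log\pe$ and $x_{j+1}=(\nabla\nu)_j$,
Equation~\eqref{eq:cao} is equivalent to $x_0=0$ and
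\begin{equation}\label{eq:sys}
e_j=d_j+\E x_{j+1}-\gamma\Pp x_j,\qquad 0\le j<T.
\end{equation}
We call the $e_j$ \emph{increments} and the $x_j$ \emph{potentials}. Let $\cF$
be the set of $e\in\cU^T$ that satisfy \eqref{eq:sys} for some potentials with
$x_0=0$. The task is then
\begin{equation}\tag{P}\label{eq:P}
\min_{e\in\cF}\ |\{j\in[1,T)\mid e_j\neq0\}|.
\end{equation}
Let $\cN$ be defined like $\cF$, but for the \emph{homogeneous} system, in
which $d=0$. If $\cF$ is nonempty, it is a translate of $\cN$. Read in the
original time order, $\cN$ is also the space of reward changes that stay in
$\cU$ and preserve the policy.

Put $A=\gamma P_1$ and $C=\gamma\Pp-\E A$. Let $\bar d_j\in\Real^n$ be the
block of $d_j$ belonging to the first action, and let $c_j=d_j-\E\bar d_j$. By
\eqref{eq:sys}, $e_j=0$ holds if and only if
\begin{equation}\label{eq:zero}
x_{j+1}=Ax_j-\bar d_j\quad\text{and}\quad Cx_j=c_j .
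\end{equation}
Thus $\cO_i=\bigcap_{0\le\lambda<i}\ker(CA^\lambda)$, with $\cO_0=\Real^n$, is
the set of potentials from which the homogeneous system can produce $i$
consecutive zero increments.

\begin{definition}
The \emph{observability index} $\kappa$ is the least positive integer with
$\cO_\kappa=\cO_{\kappa+1}$. The \emph{shaping memory} $\mu$ is the least
positive integer such that, for every $T$, the space $\cN$ is spanned by
elements that each vanish outside some $\mu+1$ consecutive indices.
\end{definition}

Neither parameter depends on $\pe$ or $T$, and $\kappa$ does not depend on the
features.

\begin{lemma}\label{lem:param}
(i) We have $\kappa\le n$, and $\cO_\kappa\subseteq\cO_i$ for all $i$. For
almost every transition kernel, $\kappa=1$.

(ii) We have $\mu\le n$. Moreover, $\mu=1$ if $\cU\supseteq\col(\E)$, if
$\cU\supseteq\col(\E-\gamma\Pp)$, or if $\cU\cap\col(\E)=\{0\}$. In particular,
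$\mu=1$ for unrestricted rewards and for the class of all state-only rewards.
\end{lemma}

\begin{proof}
(i) Since $\cO_{i+1}=\ker C\cap\{x\mid Ax\in\cO_i\}$, the decreasing chain
$(\cO_i)$ is constant after its first repetition, which occurs by step $n$. If
$\gamma=0$, then $C=0$ and $\kappa=1$. Let $\gamma>0$. As $C\mathbf{1}_n=0$ and
$A\mathbf{1}_n=\gamma\mathbf{1}_n$, we have $\kappa=1$ whenever $C$ has rank
$n-1$. This rank is attained when the first action stays put and the second
moves to a fixed state. Hence some minor of order $n-1$ is a nonzero polynomial
on the set of kernels, and the rank is attained almost everywhere.

(ii) Let $\cX_0=\{0\}$ and
\[
\cX_{i+1}=\{x'\mid \E x'-\gamma\Pp x\in\cU\text{ for some }x\in\cX_i\}.
\]
These subspaces increase, so $\cX_i=\cX_{i+1}$ for some $1\le i\le n$. We show
that $\mu\le i$ for any such $i$. Take a nonzero $g\in\cN$ with potentials $x$,
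and let $j$ be the first index with $g_j\ne0$. Then $x_j=0$, because $\E$ is
injective. If $j+i\ge T-1$, then $g$ already vanishes outside $[j,j+i]$.
Otherwise, $x_{j+i+1}\in\cX_{i+1}=\cX_i$ can also be reached in $i$ steps from
the zero potential at index $j+1$. This gives $g'\in\cN$ that vanishes on
$[0,j]$ and equals $g$ after $j+i$. So $g-g'$ vanishes outside $[j,j+i]$, and
we repeat the argument with $g'$.

It remains to check that $\cX_2=\cX_1$ in the three cases. In the first,
$\cX_1=\Real^n$, and in the third, $\cX_1=\cX_0$. In the second, the identity
$\E x'-\gamma\Pp x=\E(x'-x)+(\E-\gamma\Pp)x$ shows that this vector lies in
$\cU$ exactly when $x'-x\in\cX_1$.
\end{proof}

The two parameters tell us where one solution can be joined to another.

\begin{lemma}\label{lem:cut}
Let $e,e'\in\cF$ and let $J\subseteq[0,T)$ be an interval. Suppose that
(i) $|J|\ge\mu$, or (ii) $|J|\ge\kappa$ and both $e$ and $e'$ vanish on $J$.
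Then some $e''\in\cF$ equals $e$ before $J$ and equals $e'$ after $J$. In case
(ii), it can be chosen to vanish on $J$.
\end{lemma}

\begin{proof}
Let $g=e'-e\in\cN$. In case (i), write $g$ as a sum of elements of $\cN$ that
each vanish outside $\mu+1$ consecutive indices. No summand is nonzero both
before and after $J$. We obtain $e''$ by adding to $e$ those summands that
vanish before $J$.

In case (ii), let $i$ be the first index of $J$. The potential $x_i$ of $g$
lies in $\cO_\kappa\subseteq\cO_{T-i}$. Therefore the sequence $g^-$ that
equals $g$ before $i$ and vanishes from $i$ on belongs to $\cN$. Take
$e''=e'-g^-$.
\end{proof}

\subsection{Unrestricted Rewards}
Here $\cU=\Real^{mn}$. Call an interval $[i,i')\subseteq[1,T)$ \emph{flat} if
some $x_i,\dots,x_{i'}$ satisfy \eqref{eq:zero} for all $j\in[i,i')$. The
potential $x_0$ is not involved and the other increments are unconstrained, so
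an interval is flat exactly when some $e\in\cF$ vanishes on it. Subintervals of
flat intervals are flat.

Algorithm~\ref{alg:scan} keeps the greedy rule of \cite{sto2025}. The gain
comes from the implementation of Line~3, which solves no linear system.

\begin{algorithm}
\caption{Flat Interval Scan}\label{alg:scan}
\begin{algorithmic}[1]
\Require MDP model, policy $\pe$
\Ensure Indices $Z$ of the nonzero increments in $[1,T)$
\State $Z\gets\emptyset$, $i\gets1$
\While{$i<T$}
  \State $j\gets$ largest index in $[i,T]$ with $[i,j)$ flat
  \State \textbf{if} $j<T$ \textbf{then} add $j$ to $Z$
  \State $i\gets j+1$
\EndWhile
\State \Return $Z$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fast}
The following hold for Problem~\ref{prob:free}.
\begin{enumerate}
\item[(a)] An optimal reward can be computed deterministically in
$O(mn^3+Tz+kn^2)$ operations.
\item[(b)] For any $\delta\in(0,1)$, the switch times of an optimal reward can
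be computed, with error probability at most $\delta$, in
\[
O\big(Tmn\log(2\kappa)\big)
\]
operations. This follows a preprocessing step that does not read $\pe$ and
takes $O(mn^3+\kappa^2z)$ operations.
\item[(c)] Fix any model and any $T\ge2\kappa+2$. An algorithm that decides
whether $k=0$, with error probability at most $1/3$ on every policy, reads
$\Omega(Tmn)$ entries of some policy in expectation.
\end{enumerate}
\end{theorem}

The term $Tz$ in (a) is the cost of a single pass of the soft value iteration
\eqref{eq:bellman}. For bounded $\kappa$ and $T\ge\max(n^2,2\kappa+2)$, parts
(b) and (c) give the complexity $\Theta(Tmn)$, preprocessing included. By
Lemma~\ref{lem:param}, this applies to almost every kernel.

The proof needs some notation and one lemma. List the rows of
$C,CA,CA^2,\dots$ in this order, and call a row a \emph{pivot} if it is not a
linear combination of earlier rows. There are at most $n$ pivots. Let the
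$h$-th pivot be row $b_h$ of $CA^{\lambda_h}$. Choose $v_h\in\Real^n$ on which
this pivot takes the value $1$ and all other pivots vanish. For a starting
index $i$, the \emph{trajectory from} $\xi$ is given by $x_i=\xi$ and
$x_{j+1}=Ax_j-\bar d_j$. Let $\tilde x$ be the trajectory from $0$, and for
$L\le T-i$ define
\begin{equation}\label{eq:xi}
\xi_L=\sum_{h:\,\lambda_h<L}
\big(c_{i+\lambda_h}-C\tilde x_{i+\lambda_h}\big)_{b_h}\,v_h .
\end{equation}

\begin{lemma}\label{lem:pivot}
For every $\ell\le L$, the interval $[i,i+\ell)$ is flat if and only if the
trajectory from $\xi_L$ satisfies $Cx_j=c_j$ throughout it. The pivots and the
vectors $v_h$ can be computed in $O(mn^3)$ operations.
\end{lemma}

\begin{proof}
The trajectory from $\xi$ is $\tilde x_{i+\lambda}+A^\lambda\xi$. Flatness
therefore means that the system
\[
CA^\lambda\xi=c_{i+\lambda}-C\tilde x_{i+\lambda},\qquad 0\le\lambda<\ell,
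\]
has a solution $\xi$. By construction, $\xi_L$ satisfies the pivot equations of
this system. If $\xi$ is a solution, these pivots vanish on $\xi_L-\xi$. They
span all rows of the system, so $\xi_L$ is a solution as well.

If row $b$ of $CA^\lambda$ depends on earlier rows, then multiplying the
dependence by $A$ shows the same for row $b$ of $CA^{\lambda+1}$. So only the
$mn$ rows of $C$ and the at most $n$ successors of pivots need to be examined.
Each costs $O(n^2)$ by incremental elimination. The $v_h$ are the columns of a
right inverse of the pivot matrix, which costs $O(n^3)$.
\end{proof}

\begin{proof} (of Theorem~\ref{thm:fast})
We first check that Algorithm~\ref{alg:scan} is optimal. The flat interval
$[i,j)$ of one round involves $x_i,\dots,x_j$, and that of the next round
begins with $x_{j+1}$. The potentials of different rounds can thus be chosen
independently, so some $e\in\cF$ vanishes outside $Z\cup\{0\}$. Conversely, the
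intervals $[i,j]$ with $j\in Z$ are disjoint and not flat, so every $e\in\cF$
has a nonzero increment in each of them. Hence $k=|Z|$. Let $\ell=j-i+1$ denote
the length of a round. There are at most $k+1$ rounds, and their lengths sum to
at most $T$.

(a) In each round, take $L=1,2,4,\dots$, capped at $T-i$. Compute $\xi_L$ and
follow its trajectory for $L$ steps. Stop at the first index with
$Cx_j\ne c_j$, or on reaching $T$. By Lemma~\ref{lem:pivot}, this yields the
index of Line~3, together with valid potentials for $[i,j)$. A multiplication
by $A$ or $C$ costs $O(z)$, and the last $L$ is less than $2\ell$. Each term of
\eqref{eq:xi} is added only once in a round. So the round costs
$O(\ell z+n^2)$. Finally, we set $x_T=0$ if it is unassigned, and recover $e$
from \eqref{eq:sys} and $r=\nabla^{-1}e$ in $O(Tz)$ operations.

(b) Let $R_L$ send the window $(d_i,\dots,d_{i+L-1})$ to the residuals
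$(Cx_j-c_j)_{i\le j<i+L}$ of the trajectory from $\xi_L$. This map is linear
and does not depend on $i$. By Lemma~\ref{lem:pivot}, it vanishes exactly on
flat windows.

For each $L\le2\kappa$, draw a vector $\omega_L$ with independent entries
uniform on $\{1,\dots,\lceil2\kappa T/\delta\rceil\}$, and precompute
$R_L^\top\omega_L$. The map $R_L$ is evaluated by $O(Lz+n^2)$ additions and
multiplications by constants. Running these operations in reverse evaluates
$R_L^\top$ within the same bound (the transposition principle
\cite{bostan2003}). The preprocessing therefore costs $O(mn^3+\kappa^2z)$.

Declare a window of length $L\le2\kappa$ flat if it is orthogonal to
$R_L^\top\omega_L$. This test costs $O(Lmn)$. A flat window always passes. Any
other window has a nonzero residual, and passes with probability at most
$\delta/(2\kappa T)$, as one sees by conditioning on all entries of $\omega_L$
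but the corresponding one. There are at most $2\kappa T$ windows. So, with
probability at least $1-\delta$, the test is correct on all of them, and we
assume this from now on.

In a round starting at $i$, test $[i,i+L)$ for $L=1,2,4,\dots$, with the last
length capped at $2\kappa$. Then test $[i+\kappa,i+3\kappa)$,
$[i+2\kappa,i+4\kappa)$, and so on. All windows are truncated at $T$. If a
window ending at $T$ passes, return $j=T$. At the first failure, find the
longest flat prefix of the failing window by bisection, and return its right
endpoint. By Lemma~\ref{lem:cut}(ii), two flat intervals that share at least
$\kappa$ indices have a flat union. The index returned is therefore the one
required in Line~3.

The windows tested before the bisection have total length $O(\ell)$. The
failing window has length at most $2\min(\ell,\kappa)$, so the bisection costs
$O(\ell mn\log(2\kappa))$. Summing over the rounds proves (b).

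(c) The uniform policy has $d_j=0$ for $j\ge1$, and so $k=0$. Choose
$j\in[\kappa+1,T)$, a state and two actions. At time $T-1-j$ and in this state,
move a little probability from one of the actions to the other. Then $d$ still
vanishes on $[1,j)$, while $c_j\ne0$. If $[1,j]$ were flat, we would have
$x_1\in\cO_\kappa$ and hence $c_j=CA^{j-1}x_1=0$. Thus the modified policy has
$k>0$.

Grouping the actions in pairs gives $(T-1-\kappa)\,n\lfloor m/2\rfloor$ such
modifications, on disjoint sets of entries. When run on the uniform policy, the
algorithm must read from each set with probability at least $1/3$. Otherwise,
its output distributions on the uniform and on the modified policy would differ
by less than $1/3$. Summing over the sets proves (c).
\end{proof}

\subsection{Feature-Based Rewards}\label{sec:features}
With features, a switch is constrained to lie in $\cU$, so it may fail to
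decouple the intervals on its two sides. We therefore keep several partial
solutions at once.

A \emph{pattern} of length $j$ is a binary word
$\sigma=\sigma_0\cdots\sigma_{j-1}$ with $\sigma_0=1$. Let $\cF_\sigma$ be the
set of $e\in\cF$ with $e_i=0$ wherever $\sigma_i=0$. Problem~\eqref{eq:P} asks
for a pattern of length $T$ with $\cF_\sigma\ne\emptyset$ and with the fewest
ones. Let $X(\sigma)$ be the set of potentials $x_j$ that can be reached under
$\sigma$, and let $Y_j$ be the set of potentials $x_j$ from which
\eqref{eq:sys} can be continued to the end with increments in $\cU$. Explicitly,
$X$ of the empty word is $\{0\}$, $Y_T=\Real^n$, and
\begin{align*}
X(\sigma b)&=\{x'\mid\exists x\in X(\sigma):\,
 d_j+\E x'-\gamma\Pp x\in b\,\cU\},\\
Y_j&=\{x\mid\exists x'\in Y_{j+1}:\, d_j+\E x'-\gamma\Pp x\in\cU\}
\end{align*}
for $b\in\{0,1\}$. Finally, define
\[
\key(\sigma)=\big(X(\sigma)\cap Y_j\big)+\cO_{T-j}.
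\]
All these sets are empty or affine subspaces of $\Real^n$. We store them by
equations in reduced echelon form, so that each update costs $\poly(m,n)$ and
equal keys can be found by sorting.

\begin{algorithm}
\caption{Survivor Merging}\label{alg:dp}
\begin{algorithmic}[1]
\Require MDP model, features $U$, policy $\pe$
\Ensure A minimally switching reward with values in $\cU$
\State Compute $Y_j$ and $\cO_j$ for $0\le j\le T$
\State \textbf{if} $0\notin Y_0$ \textbf{then return} infeasible
\State $W\gets\{1\}$
\For{$j=2,\dots,T$}
  \State $W\gets\{\sigma b\mid\sigma\in W,\ b\in\{0,1\},\
         \key(\sigma b)\ne\emptyset\}$
  \State For each key, keep one pattern with fewest ones
\EndFor
\State Find $e\in\cF_\sigma$ for the remaining pattern $\sigma$
\State \Return $\nabla^{-1}e$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:dich}
Algorithm~\ref{alg:dp} solves Problem~\ref{prob:feat} exactly on every input.
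Moreover, the following hold.
\begin{enumerate}
\item[(a)] It runs in polynomial time whenever $(\mu-1)(\kappa-1)\le1$. It
takes $T\cdot\poly(m,n)$ operations if $\mu=1$ or $\kappa=1$, and
$T^2\log(2T)\cdot\poly(m,n)$ operations if $\mu=\kappa=2$.
\item[(b)] Let $\bar\mu,\bar\kappa$ be positive integers with
$(\bar\mu-1)(\bar\kappa-1)>1$. There are a fixed model with two actions and at
most ten states, and six fixed features, such that $\mu\le\bar\mu$,
$\kappa\le\bar\kappa$, and Problem~\ref{prob:feat} is NP-hard. Here the input
is a policy with rational entries.
\item[(c)] Given $\epsilon\in(0,1]$ and integer bounds $\bar\mu\ge\mu$ and
$\bar\kappa\ge\kappa$, for instance $\bar\mu=\bar\kappa=n$, a feasible reward
with at most $(1+\epsilon)k$ switches can be found in
$T\cdot2^{O(\bar\mu\bar\kappa/\epsilon)}\poly(m,n)$ operations.
\end{enumerate}
\end{theorem}

Algorithm~\ref{alg:dp} does not need to know $\mu$ or $\kappa$. By
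Lemma~\ref{lem:param}, part (a) contains the polynomial solvability of
Problem~\ref{prob:free}. It also gives linear time in $T$ for all feature sets
simultaneously, for almost every kernel.

Two lemmas prepare the proof of the algorithmic claims. For a pattern of length
$j$, let
\[
\Tail(\sigma)=\{(e_j,\dots,e_{T-1})\mid e\in\cF_\sigma\}.
\]
A \emph{separator} in a word is a run of $\mu$ consecutive ones or of $\kappa$
consecutive zeros.

\begin{lemma}\label{lem:key}
Two patterns of the same length have equal keys if and only if they have equal
tail sets. The key of $\sigma$ is empty if and only if $\cF_\sigma$ is empty.
\end{lemma}

\begin{proof}
Say that $x$ \emph{generates} a tail in $\cU^{T-j}$ if \eqref{eq:sys} holds
from index $j$ on, with $x_j=x$ and suitable later potentials. Then
$\Tail(\sigma)$ consists of the tails generated by elements of
$X(\sigma)\cap Y_j$, and every such element generates at least one. If $x$
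generates a tail, then $x'$ generates the same tail exactly when
$x-x'\in\cO_{T-j}$. It follows that $\key(\sigma)$ is the set of all potentials
that generate a member of $\Tail(\sigma)$, and that $\Tail(\sigma)$ is the set
of all tails generated by members of $\key(\sigma)$. So each set determines the
other, and one is empty exactly when the other is.
\end{proof}

\begin{lemma}\label{lem:sep}
Let $\sigma$ and $\sigma'$ be patterns of the same length with nonempty keys.
If they have a common suffix that contains a separator, then
$\key(\sigma)=\key(\sigma')$.
\end{lemma}

\begin{proof}
Let $J$ be the index interval of the separator. Fix $e\in\cF_\sigma$, take any
$e'\in\cF_{\sigma'}$, and let $e''$ be given by Lemma~\ref{lem:cut}. Before
$J$, the sequence $e''$ respects $\sigma$ because $e$ does. On $J$, either
$\sigma$ imposes no constraint or $e''$ vanishes. After $J$, it equals $e'$,
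and there the two patterns agree. So $e''\in\cF_\sigma$, and it has the same
tail as $e'$. Hence $\Tail(\sigma')\subseteq\Tail(\sigma)$. Symmetry and
Lemma~\ref{lem:key} finish the proof.
\end{proof}

\begin{proof} (of Theorem~\ref{thm:dich}, except part (b))
The set $\cF$ is nonempty exactly when $0\in Y_0$. A completion $\sigma w$ of
length $T$ is feasible exactly when some member of $\Tail(\sigma)$ vanishes at
the zeros of $w$. By Lemma~\ref{lem:key}, patterns with equal keys have the
same feasible completions. By induction, $W$ therefore always contains a prefix
of an optimal pattern. At length $T$ the only nonempty key is $\Real^n$, so one
pattern remains, and it is optimal. For Line~8, we pick $x_T\in X(\sigma)$ and
then choose $x_{T-1},\dots,x_0$ in the stored sets $X$ of the prefixes of
$\sigma$, using their recursive definition.

(a) Let $\Lambda$ be the number of binary words of length at most $T$ that
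contain no separator. If a pattern with a nonempty key has a separator,
consider the suffix that begins at its last one. By Lemma~\ref{lem:sep}, this
suffix and the length of the pattern determine the key. Deleting the first
letter of the suffix leaves a word without separators, so there are at most
$2\Lambda$ such suffixes. Counting also the patterns without separators, we get
$|W|\le3\Lambda$ after Line~6. The total cost is thus
$T\Lambda\log(2\Lambda)\poly(m,n)$.

If $\mu=1$, a word without separators consists of fewer than $\kappa$ zeros, so
$\Lambda\le n$. If $\kappa=1$, it consists of fewer than $\mu$ ones, so again
$\Lambda\le n$. If $\mu=\kappa=2$, it alternates, so $\Lambda\le2T+1$.

(c) Put $h=\lceil\bar\mu/\epsilon\rceil$ and $B=h\bar\kappa\ge\bar\mu$. Split
$[1,T)$ into full blocks of length $B$ and a shorter remainder. Call a pattern
\emph{admissible} if each of its full blocks contains $\bar\mu$ consecutive
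ones or $\bar\kappa$ consecutive zeros.

Run Algorithm~\ref{alg:dp} one block at a time: extend each survivor by all
admissible choices for the next block, and merge at the end of the block. Since
admissibility is a condition on each block separately, the argument above shows
that this finds the best feasible admissible pattern. By Lemma~\ref{lem:sep},
the key at the end of a full block is determined by the letters in that block.
There are therefore at most $2^B$ survivors, each with at most $2^B$
extensions. This gives the running time.

Now take an optimal pattern. A full block without $\bar\kappa$ consecutive
zeros contains at least $h$ ones, so there are at most $k/h$ such blocks. In
each of them, set the first $\bar\mu$ letters to one. The new pattern is
feasible and admissible, and it has at most $\bar\mu k/h\le\epsilon k$
additional ones.
\end{proof}

We remark that part (a) also gives polynomial bit complexity when $\gamma$,
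$\Pp$, $U$ and $\pe$ are rational. Factor refinement \cite{bach1993} finds, in
polynomial time, pairwise coprime integers greater than one such that every
numerator and denominator in $\pe$ is a product of their powers. Their
logarithms are linearly independent over the rationals. So the right-hand sides
can be stored, and tested for equality, as rational coefficient vectors. Every
set formed by the algorithm is a projection of the solution set of a linear
system of polynomial size, and hence its reduced echelon form has polynomial
size.

\section{HARDNESS FOR A FIXED MODEL}
It remains to prove Theorem~\ref{thm:dich}(b). Every pair with
$(\bar\mu-1)(\bar\kappa-1)>1$ dominates $(2,3)$ or $(3,2)$, so two
constructions suffice. We first show that an MDP can encode any system of
convolution equations
\begin{equation}\label{eq:conv}
\sum_{i=0}^{\tau_\rho}H_{\rho,i}\,\beta_{j-i}=\eta_{\rho,j},
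\qquad 0\le j<T.
\end{equation}
Here $\rho$ ranges over finitely many equations, $\tau_\rho$ is the
\emph{degree} of equation $\rho$, and the $H_{\rho,i}$ are rational row vectors
that span $\Real^{K}$. The unknowns are $\beta_j\in\Real^K$, with $\beta_j=0$
for $j<0$.

\begin{lemma}\label{lem:real}
For every rational $\gamma\in(0,1]$, there are a model with two actions,
$1+\sum_\rho(\tau_\rho+1)$ states and $\kappa\le\max(1,\max_\rho\tau_\rho)$,
and a feature matrix $U$ with $K$ independent columns, with the following
property. For every $T$ and $\eta$, there is a policy for which
\[
\cF=\{(U\beta_j)_{j=0}^{T-1}\mid\beta\text{ solves \eqref{eq:conv}}\}.
\]
If the $\eta_{\rho,j}$ are logarithms of given positive integers, this policy
is rational and can be computed in polynomial time.
\end{lemma}

\begin{proof}
The states are a sink $\bot$ and the pairs $(\rho,i)$ with
$0\le i\le\tau_\rho$. We read $(\rho,i)$ as $\bot$ when $i>\tau_\rho$. At every
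step, with probability $1/2$, the next state is uniformly random. Otherwise,
$\bot$ stays put, action $1$ at $(\rho,0)$ leads to $\bot$, and every other
choice at $(\rho,i)$ leads to $(\rho,i+1)$. The rows of $U$ are zero at $\bot$
and for action $1$ at $(\rho,0)$. For every other choice at $(\rho,i)$, the row
is $(2/\gamma)^iH_{\rho,i}$. The columns of $U$ are independent because the
$H_{\rho,i}$ span $\Real^K$.

The only entries of $CA^ix$ that can be nonzero are those for action $2$ at the
states $(\rho,0)$. They equal $(\gamma/2)^{i+1}(x(\rho,i+1)-x(\bot))$, which
vanishes for $i\ge\tau_\rho$. This gives the bound on $\kappa$.

Let $r_t=U\alpha_t$, and put $\alpha_t=0$ for $t\ge T$. Outside the states
$(\rho,0)$ the two actions are identical, so the induced policy is uniform
there. For $1\le i\le\tau_\rho$, Equation~\eqref{eq:bellman} shows that
$D_t(\rho,i)=V_t(\rho,i)-V_t(\bot)$ satisfies
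\[
D_t(\rho,i)=(2/\gamma)^iH_{\rho,i}\alpha_t
 +\tfrac{\gamma}{2}D_{t+1}(\rho,i+1).
\]
The log-odds of action $2$ at $(\rho,0)$ at time $t$ are therefore
\[
H_{\rho,0}\alpha_t+\tfrac{\gamma}{2}D_{t+1}(\rho,1)
 =\sum_{i=0}^{\tau_\rho}H_{\rho,i}\alpha_{t+i}.
\]
Applying $\nabla$ to this sequence gives the left side of \eqref{eq:conv} with
$\beta=\nabla\alpha$. So we let $\pe$ have odds
$\exp(\eta_{\rho,0}+\dots+\eta_{\rho,j})$ at $(\rho,0)$ at time $T-1-j$, and
let it be uniform elsewhere.
\end{proof}

Taking $\eta=0$ shows that $\cN$ is the image under $U$ of the homogeneous
solutions of \eqref{eq:conv}. We now fix $K=6$ and write
$\beta_j=(p_j,p'_j,p''_j,q_j,q'_j,f_j)$. With the abbreviations
\[
F_j=p_j+p'_{j-1}+p''_{j-2},\qquad G_j=q_j+q'_{j-1},
\]
our two systems are
\begin{equation}\tag{S1}\label{eq:S1}
q_j-F_j+F_{j-1}=y_j,\quad G_j=w_j,\quad f_j=\phi_j,
\end{equation}
and
\begin{equation}\tag{S2}\label{eq:S2}
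\begin{aligned}
p_j-G_j+G_{j-1}&=y_j, & p_{j-1}+p'_j&=w_j,\\
p_{j-2}+p''_j&=0, & f_j&=\phi_j.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:gadget}
Under Lemma~\ref{lem:real}, system \eqref{eq:S1} gives a model with $8$ states,
$\mu\le2$ and $\kappa\le3$. System \eqref{eq:S2} gives a model with $10$
states, $\mu\le3$ and $\kappa\le2$.
\end{lemma}

\begin{proof}
The coefficient rows of \eqref{eq:S1} include the linear forms $q$, $q'$, $f$,
$q-p$, $p-p'$ and $p''$. Those of \eqref{eq:S2} include $p$, $p'$, $p''$, $f$,
$p-q$ and $q'$. Both families span $\Real^6$. The degrees are $(3,1,0)$ and
$(2,1,2,0)$, which gives the numbers of states and the bounds on $\kappa$.

To bound $\mu$, we list homogeneous solutions by their nonzero entries,
dropping all entries with index at least $T$. A homogeneous solution of
\eqref{eq:S1} is determined by $p'$, $p''$ and $q'$. For each $j$, the
following are solutions:
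\begin{itemize}
\item $p'_j=1$ and $p_{j+1}=-1$;
\item $p''_j=1$ and $p_{j+2}=-1$;
\item $q'_j=q_{j+2}=1$ and $q'_{j+1}=q_{j+1}=p_{j+1}=-1$.
\end{itemize}
They form a unit triangular family in the coordinates $p',p'',q'$, so they span
all solutions. Each vanishes outside $[j,j+2]$, so $\mu\le2$.

A homogeneous solution of \eqref{eq:S2} is determined by $q$ and $q'$. By the
same reasoning, the solutions
\begin{itemize}
\item $q'_j=1$ and $q_{j+1}=-1$;
\item $q_j=p_j=p'_{j+2}=p''_{j+3}=1$ and $p_{j+1}=p'_{j+1}=p''_{j+2}=-1$
\end{itemize}
span all solutions. Each vanishes outside $[j,j+3]$, so $\mu\le3$.
\end{proof}

\begin{proof} (of Theorem~\ref{thm:dich}(b))
We reduce from \textsc{Subset Product}, which is NP-complete
\cite[Problem SP14]{garey1979}. Given integers $\zeta_1,\dots,\zeta_N\ge2$ and
$\zeta\ge1$, it asks whether $\prod_{i\in I}\zeta_i=\zeta$ for some
$I\subseteq[1,N]$. With $\theta_i=\log\zeta_i$ and $\theta=\log\zeta$, the
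condition reads
\begin{equation}\label{eq:subset}
\sum_{i\in I}\theta_i=\theta .
\end{equation}
Take $T=5N+9$. Define a set of marked indices by
$M=\{5i\mid1\le i\le N+1\}$ for \eqref{eq:S1}, and by
$M=\{5i+1,5i+4\mid1\le i\le N\}$ for \eqref{eq:S2}. Set $y_{5N+5}=\theta$,
$w_{5i+3}=\theta_i$ for $1\le i\le N$, and $\phi_j=\log2$ for $j\in M$. All
other right-hand sides are zero. Lemma~\ref{lem:real} produces the
corresponding policy in polynomial time. We claim that a solution with at most
$|M|+N$ switches exists if and only if \eqref{eq:subset} holds for some $I$.

Call an index $j$ \emph{active} if $j=0$ or $\beta_j\ne0$. In either system,
the last equation makes every index in $M$ active. The second equation makes at
least one index of each pair $\{5i+2,5i+3\}$, $1\le i\le N$, active. In a
solution with at most $|M|+N$ switches, the active indices are therefore $0$,
the elements of $M$, and exactly one index of each pair. In particular, the
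last three indices are inactive, so $F_{T-1}=G_{T-1}=0$.

\underline{System \eqref{eq:S1}:} Take such a solution, and let $I$ be the set
of $i$ for which $5i+3$ is active. No two active indices are adjacent. So the
equation $q_j+q'_{j-1}=w_j$ gives $q_{5i+3}=\theta_i$ for $i\in I$, and
$q_j=0$ at all other indices. Summing the first equation over $j$ yields
\eqref{eq:subset}.

Conversely, let $I$ satisfy \eqref{eq:subset}. Let $S$ consist of $M$, the
indices $5i+3$ with $i\in I$, and the indices $5i+2$ with $i\in[1,N]\setminus I$.
Set $q_{5i+3}=\theta_i$ for $i\in I$, $q'_{5i+2}=\theta_i$ for $i\notin I$, all
other entries of $q$ and $q'$ to zero, and $f=\phi$. The first equation
requires $F_j=\sum_{j'\le j}(q_{j'}-y_{j'})$, which vanishes unless
$8\le j\le5N+4$. For $j$ in this range, one of $j$, $j-1$, $j-2$ lies in $S$.
Give the required value to the corresponding variable among $p_j$, $p'_{j-1}$,
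$p''_{j-2}$, and set all remaining variables to zero. No variable occurs in two
of the $F_j$, so this is a solution. It vanishes outside $S$, and
$|S|=|M|+N$.

\underline{System \eqref{eq:S2}:} Take a solution with at most $|M|+N$
switches, and let $I$ be the set of $i$ for which $5i+2$ is active. For
$i\in I$, the index $5i+3$ is inactive, so the second equation gives
$p_{5i+2}=\theta_i$. Every other active $j$ has $w_{j+1}=0$. Since no three
consecutive indices are active, $j+1$ or $j+2$ is inactive, and the second or
third equation gives $p_j=0$. Summing the first equation over $j$ yields
\eqref{eq:subset}.

Conversely, let $I$ satisfy \eqref{eq:subset}. Let $S$ consist of $M$, the
indices $5i+2$ with $i\in I$, and the indices $5i+3$ with $i\in[1,N]\setminus I$.
Set $p_{5i+2}=\theta_i$ and $p''_{5i+4}=-\theta_i$ for $i\in I$,
$p'_{5i+3}=\theta_i$ for $i\notin I$, all other entries of $p,p',p''$ to zero,
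and $f=\phi$. The last three equations hold. The first requires
$G_j=\sum_{j'\le j}(p_{j'}-y_{j'})$, which vanishes unless $7\le j\le5N+4$. For
$j$ in this range, $j$ or $j-1$ lies in $S$. Give the required value to $q_j$
or $q'_{j-1}$ accordingly, and set all remaining variables to zero. This
solution vanishes outside $S$, and again $|S|=|M|+N$.

Both reductions are thus correct, and Lemma~\ref{lem:gadget} completes the
proof.
\end{proof}

\section{CONCLUSION}
In this work, we showed that the switch times of a minimally switching reward
can be found, after preprocessing the model, in nearly the time needed to read
the policy. With features, the problem is solvable in polynomial time when
$(\mu-1)(\kappa-1)\le1$, is NP-hard under every other pair of bounds on these
parameters, and admits an approximation scheme for each fixed model. Like
Theorem~1 of \cite{sto2025}, these results assume that the expert policy is
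known exactly. We leave open whether similar running times are possible when
the policy is only known to lie in a confidence set built from demonstrations.

\end{document}
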